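# Why Do Interactions Cause the Test Error? An ANOVA Law for All Data and All Training Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of many learning methods peaks when the number of trained parameters $p$ is close to the sample size $n$. Lin and Dobriban (2021) and Adlam and Pennington (2020) applied the analysis of variance (ANOVA) to ridge regression in solvable two-layer networks. They found that the peak consists of interactions between the samples, the labels and the initialization. The reason was left open.

We show that such interactions are forced by fitting alone. We allow any data distribution, any $p$ possibly random features, and any training algorithm with output in their span. If the algorithm interpolates labels with noise variance at least $\sigma^2$, then the ANOVA terms that involve $K$ or more training points at once carry variance at least $\sigma^2[n/(p-n+1)-2K]$. A version with a sharp leading constant covers regularized, early-stopped and underparametrized fits. The sample–label–initialization interaction diverges at the same rate whenever independent initializations give sufficiently different feature spaces. For full-rank interpolation, with or without noise, terms of bounded order have a vanishing share of the error at a typical test point.

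The main tool extends a learner with weak interactions to more samples than it has parameters. The lower bounds are non-asymptotic and use no random matrix theory.

## 1 Introduction

A model with barely enough parameters to fit its training set usually predicts badly. This peak is the visible feature of double descent (Belkin et al., 2019). To find its source, Lin and Dobriban (2021) split the variance into main effects and interactions of the training inputs ($s$), the label noise ($l$) and the initialization ($i$). In their two-layer network, only the interactions $V_{si}$ and $V_{sli}$ diverge. They present this as a surprise that they cannot fully explain.

Their finding is read off from exact asymptotic formulas. These need inputs with independent coordinates, a linear target, orthogonal weights and ridge regression. Such formulas cannot tell us whether real data, or a better optimizer, would avoid the interactions.

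We prove that they cannot be avoided. We refine the decomposition so that each training point is a separate factor, and call the number of training points in a term its *order*. Let $V_{\ge K}$ be the variance carried by the terms of order at least $K$. Every rule that interpolates $n$ noisy labels from a $p$-dimensional space of functions satisfies
$$
V_{\ge K}\ \ge\ \sigma^2\Big(\frac{n}{p-n+1}-2K\Big).
$$
The first term is the known lower bound on the entire excess test error. Thus essentially all of the unavoidable error lies in interactions among many training points.

The reason is that interpolation imposes identities between ANOVA terms of consecutive orders, and these identities do not mention $n$. If the expansion stopped early, the same terms would interpolate any number of noisy labels. This is impossible beyond $p$ labels.

### 1.1 Related Works

**ANOVA in solvable models.** Adlam and Pennington (2020) found the divergence of $V_{si}$ and $V_{sli}$ independently, for Gaussian random features. An ordered decomposition was used earlier by d'Ascoli et al. (2020), and Atanasov et al. (2024) treat general covariances. All of these works concern ridge regression under Gaussian-like assumptions.

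**Interactions among training points.** The decomposition by order is due to Hoeffding (1948); see also Efron and Stein (1981). Kim (2027) uses the replica method to compute the response of convex learners on Gaussian features to resampling. For the squared loss, that formula corresponds to a geometric distribution of orders whose mean diverges at the threshold. Pintelas (2027) expresses the variance of cross-validation through interaction orders of the held-out loss, and computes it for ridge regression and M-estimators. Neither work bounds the high-order terms from below for general data or algorithms.

**Universal bounds on the total error.** Muthukumar et al. (2020) bound the error of all linear interpolators under assumptions on the features. Mourtada (2022) and Holzmüller (2021) prove distribution-free bounds for least squares when $p\le n$ and $p\ge n$, respectively. Holzmüller's bound $\sigma^2n/(p-n+1)$ extends to all interpolators. Mourtada (2020) gives a related lower bound on expected resolvent traces.

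Ghosh and Belkin (2023) allow any algorithm with training error $\tau\sigma^2$ per sample. Their distribution-free bound $\sigma^2(n/p)(1-\sqrt\tau)^2$ stays bounded at the threshold. Under a Marchenko–Pastur assumption they obtain the pole $\sigma^2/(4\tau)$ at $p=n$. None of these results says which variance components carry the error.

**Techniques.** Evaluating Hoeffding kernels at several sample sizes is classical for U-statistics, and bagging is known to reweight their terms by order (Buja and Stuetzle, 2006). We have not seen this combined with a rank obstruction as it is here.

### 1.2 Our Contributions

1. We prove a lower bound on $V_{\ge K}$ for all distributions, features and algorithms, at any level of training error (Theorem 2). Its leading constant is optimal, and its range of $K$ is optimal within a factor of four (Proposition 4). The high-order variance is also large at most individual test points (Theorem 3).
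2. We prove that $V_{sli}$ diverges for every algorithm under one geometric condition on the features (Theorem 6). The condition holds in the linear and nonlinear networks of Lin and Dobriban (Proposition 7).
3. We prove that high orders dominate the error of every full-rank interpolator in relative terms, without any assumption on the noise (Theorem 8).

Proofs are in Appendix A.

### 1.3 Highlights and Implications

**Implicit bias does not remove the interactions.** The algorithm enters our bounds only through its training error. It may even know the data distribution.

**Low-order attribution fails near the threshold.** Suppose one models the prediction as a sum of contributions from groups of fewer than $K$ training points. The mean squared error of every such model is at least $V_{\ge K}$, which diverges for each fixed $K$.

**Scope.** The results cover random features of any depth, linear probes of pretrained networks, and linearized networks. They also cover fully trained networks whose outputs lie in a $p$-dimensional space, such as deep linear networks on $\mathbb R^p$. They do not cover general nonlinear parametrizations, and a parameter count alone could not. On $[0,1]$, one can interpolate with arbitrarily small variance by adding $n$ narrow bumps to the regression function, with one further parameter encoding their positions.

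## 2 ANOVA for an Arbitrary Learner

### 2.1 Setup

The samples $Z_j=(x_j,y_j)$, $j\in[n]$, are i.i.d. from a law $P$, with inputs in a standard Borel space and $\mathbb Ey^2<\infty$. The test point $Z=(x,y)$ is an independent copy, and $\|\cdot\|$ is the norm of $L^2(P_x)$.

The initialization $W$ is independent of the data and includes all randomness of the algorithm. It determines $p$ square-integrable features $\phi_W(x)\in\mathbb R^p$, with span $\mathcal H_W$. A *learner* is any measurable rule
$$
\hat f=\phi_W^\top\hat\beta(Z_1,\dots,Z_n,W)
$$
for which
$$
\mathrm{MSE}=\mathbb E(y-\hat f(x))^2\qquad\text{and}\qquad \mathrm{RSS}=\mathbb E\sum_{j=1}^n(y_j-\hat f(x_j))^2
$$
are finite. Except in Section 4, our only distributional assumption is
$$
\operatorname{Var}(y\mid x)\ge\sigma^2>0. \tag{1}
$$

Given $W$ and $N$ inputs, the least squares residual is the projection of the labels on a fixed subspace of dimension at least $N-p$. Hence (1) implies
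$$
\mathbb E\Big[\min_{h\in\mathcal H_W}\sum_{j=1}^N(y_j-h(x_j))^2\ \Big|\ W,x_1,\dots,x_N\Big]\ge\sigma^2(N-p). \tag{2}
$$

### 2.2 Variance Components and the Main Result

Given $W$, the Hoeffding decomposition of the learner is
$$
\hat f=\sum_{T\subseteq[n]}f_T,\qquad f_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\mathbb E[\hat f\mid Z_S,W].
$$
Each $f_T$ has mean zero in each of its samples, so the terms are orthogonal. For $1\le K\le n$, define
$$
V_{\ge K}(x)=\sum_{|T|\ge K}\mathbb Ef_T(x)^2,\qquad V_{\ge K}=\int V_{\ge K}(x)\,dP_x .
$$
The total variance is $V_i+V_{\ge1}$, where $V_i$ is the main effect of the initialization.

We call the noise *additive* if $y=f^*(x)+\varepsilon$, where $\varepsilon$ is independent of $x$ with mean zero and variance $\sigma^2$. We can then decompose $\hat f$ further, over the $2n+1$ independent variables $x_j,\varepsilon_j,W$. The order of a term is the number of indices $j$ that it involves. The component $V_{sli}$ of Lin and Dobriban collects the terms that involve some input, some noise variable and $W$. The other components are defined likewise. A superscript $\ge K$ restricts a component to orders at least $K$.

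**Definition 1 (Distance to the threshold).** Let $t=\mathrm{RSS}/\sigma^2$ and $r=p-n+1$. By (2), $t+r\ge1$. Define
$$
D=\Big\lceil\big(\sqrt t+\sqrt{t+r}\big)^2\Big\rceil .
$$

For an interpolator, $D=p-n+1$. For well-specified least squares with additive noise and $n-p$ large, $D\approx n-p$. For $p=n$ and training error $\tau\sigma^2$ per sample, $D\approx4\tau n$.

**Theorem 2 (High-order interactions are unavoidable).** *Under (1), every learner satisfies, for all $1\le K\le n$,*
$$
V_{\ge K}\ \ge\ \sigma^2\,\frac nD\Big(1-\frac{KD}{n}\Big)_+^2\ \ge\ \sigma^2\Big(\frac nD-2K\Big).
$$
*If the noise is additive and $K\ge2$, the same bound holds for $V_{sl}^{\ge K}+V_{sli}^{\ge K}$.*

**Remarks.** (1) To leading order near the threshold, this recovers Holzmüller's peak, and the pole of Ghosh and Belkin without their spectral assumption. It does so after discarding all terms of order below $K$, for any $K=o(n/D)$.

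(2) For an interpolator, matching Hoeffding terms in $\hat f(x_j)=y_j$ gives
$$
f_{T\cup\{j\}}(x_j)=-f_T(x_j)\qquad(T\ne\emptyset,\ j\notin T).
$$
So every term must be cancelled, at every other training point, by a term of the next order. The proof tapers this cascade and runs it on more than $p$ samples.

(3) Replace each sample by a fresh one with probability $1/K$, keeping $W$ fixed. The mean squared change in $\hat f$ is $2\sum_T[1-(1-1/K)^{|T|}]\,\mathbb E\|f_T\|^2\ge V_{\ge K}$. Taking $K\approx n/(4D)$, we see that replacing about $4D$ samples changes the predictor by an amount comparable to the peak $\sigma^2n/D$.

### 2.3 Individual Test Points

A large integrated variance could come from a few unusual test inputs. The next result rules this out.

**Theorem 3 (Most test points).** *Assume (1). If $0<\mu\le1$ and $70KD\le\mu n$, then*
$$
P_x\Big\{V_{\ge K}(x)<\frac{\mu}{560}\cdot\frac{\sigma^2n}{D}\Big\}\le\mu .
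$$

### 2.4 The Bound is Optimal

**Proposition 4 (Sharpness).** *Let $\phi(x)=x\sim\mathcal N(0,I_p)$, let $y\sim\mathcal N(0,\sigma^2)$ be independent of $x$, and let $n\to\infty$ with $p/n\to\gamma$.*

1. *For ridge regression with penalty $\lambda>0$, the limit of $V_{\ge1}D/(\sigma^2n)$ exists, and it tends to one as $(\gamma,\lambda)\to(1,0)$.*
2. *If $\gamma=1$, then for each fixed $K$ there are learners with $V_{\ge K}=0$ and $KD/n\to4$.*

Thus the leading constant in Theorem 2 is attained along every approach to the threshold. The theorem gives a positive bound for $K<n/D$, and no positive bound is possible at $K\approx4n/D$.

## 3 Interaction with the Initialization

If $\mathcal H_W$ does not depend on $W$, a learner can ignore $W$, and then $V_{sli}=0$. So a lower bound on $V_{sli}$ needs some variation in the feature space.

**Definition 5 (Feature diversity).** Let $\Pi_W$ be the orthogonal projection of $L^2(P_x)$ onto $\mathcal H_W$, and let $W'$ be an independent copy of $W$. Define
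$$
\nu=\frac1p\,\mathbb E\operatorname{tr}\big[\Pi_W(I-\Pi_{W'})\big]\in[0,1].
$$

For linearly independent features, $\nu$ is the mean squared sine of the principal angles between $\mathcal H_W$ and $\mathcal H_{W'}$. Let
$$
U_{\ge K}=\sum_{|T|\ge K}\mathbb E\|f_T-\mathbb E_Wf_T\|^2
$$
be the part of $V_{\ge K}$ that involves $W$. This is the part that ensembling removes.

**Theorem 6 (The three-way interaction diverges).** *There is an absolute constant $c>0$ with the following property. Under (1), every learner with $KD\le c\nu^3n$ satisfies*
$$
U_{\ge K}\ \ge\ c\,\nu^5\,\frac{\sigma^2n}{D}.
$$
*If the noise is additive and $K\ge2$, the same bound holds for $V_{sli}^{\ge K}$, and hence for $V_{sli}$.*

We have not optimized $c$ or the powers of $\nu$. The theorem allows most of the feature space to be common to all initializations.

**Proposition 7 (Examples of diverse features).**

1. *Let $W$ be a uniform $p\times d$ matrix with orthonormal rows. If $\mathbb Exx^\top=I_d$ and $\phi_W(x)=Wx$, then $\nu=1-p/d$.*
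2. *For the same $W$, let $x\sim\mathcal N(0,I_d)$ and $\phi_W(x)=\varphi(Wx)$. Suppose that $\mathbb E\varphi(g)=0$ and $0<\mathbb E\varphi(g)^2<\infty$ for $g\sim\mathcal N(0,1)$. Then $\nu\ge1-a_1p/d-3/d$, where $a_1=(\mathbb Eg\varphi(g))^2/\mathbb E\varphi(g)^2$.*
3. *For any $P$, let the features $\phi_1,\phi_2,\dots$ be i.i.d. random functions. Put $e_j=\exp\mathbb E\log\operatorname{dist}(\phi_{j+1},\operatorname{span}(\phi_1,\dots,\phi_j))^2$, and suppose these logarithms are integrable. Then $\nu\ge p^{-1}\sum_{j=0}^{p-1}e_{p+j}/e_j$.*

In the third example, $\nu$ stays bounded below whenever the approximation error $e_j$ follows a power law.

**Remark (The term $V_{si}$).** Theorem 2 uses (1) only through the expectation of (2). Consider the first example with $p<d$, Gaussian inputs and noiseless labels $y=\theta^\top x$. The part of $y$ that the features miss is independent of them, so (2) holds in expectation with $\sigma^2=(1-p/d)|\theta|^2$. Inequality (7) below gives $2U_{\ge K}\ge(1-p/d)V_{\ge K}$. With $D$ defined from this $\sigma^2$, every learner therefore has
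$$
V_{si}^{\ge K}\ge\tfrac12(1-p/d)^2|\theta|^2\,(n/D-2K).
$$

## 4 Shares of the Test Error

The bounds so far are absolute. A poor algorithm might conceivably have an even larger bias or low-order variance. We now show that this does not happen for interpolators at typical test points. In this section we drop (1) and set $D=p-n+1$.

For a given test point and initialization, the share of the error due to orders below $K$ is
$$
S_K(Z,W)=1-\frac{\sum_{|T|\ge K}\mathbb E[f_T(x)^2\mid Z,W]}{\mathbb E[(y-\hat f(x))^2\mid Z,W]},
$$
with $S_K=0$ if the denominator vanishes. This share includes the bias and the noise of the test label.

**Theorem 8 (High orders dominate).** *Suppose that, almost surely, the learner interpolates and $\phi_W(x_1),\dots,\phi_W(x_n)$ are linearly independent.*

1. *If $\ell=\log\frac{n}{2K(D+K)}>0$, then $\mathbb ES_K\le4\cdot3^K\ell^{-1/3}$. In particular, $\mathbb ES_K\to0$ for fixed $K$ as $D/n\to0$, uniformly over distributions, features and algorithms.*
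2. *Let $0<\kappa\le1$. Suppose that, for almost every $W$, all functions $e(Z)=ay-h(x)$ with $a\in\mathbb R$ and $h\in\mathcal H_W$ satisfy $(\int|e|\,dP)^2\ge\kappa\int e^2dP$. Then*
$$
V_{\ge K}\ge\big[1-2(4KD/n)^\kappa\big]\,\mathrm{MSE}.
$$

The rate in the first part is slow, and we do not expect it to be optimal. The moment condition in the second part holds in the linear network of Lin and Dobriban with $\kappa=1/\max(3,\mathbb Ex_{11}^4)$, by Hölder's inequality.

## Appendix A. Proofs

We begin with three reductions.

**Coordinates.** Given $W$, let $z(x)$ be the whitened features. They form an orthonormal basis of $\mathcal H_W$ with at most $p$ elements. Outside a $P_x$-null set depending only on $W$, we have $\hat f=z^\top b$, where $\mathbb E|b|^2<\infty$. We take conditional expectations of $\hat f$ through $b$. They therefore lie in $\mathcal H_W$ and can be evaluated at the training inputs.

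**Symmetry.** Averaging a learner over all orderings of the sample does not increase $\mathrm{RSS}$, $V_{\ge K}(x)$ or $U_{\ge K}$, by Jensen's inequality. The bounds and conditions of Theorems 2, 3 and 6 improve as $D$ decreases. In their proofs we may thus assume that the learner is symmetric.

**Additive noise.** Let $X=(x_1,\dots,x_n)$ and
$$
f^{(1)}=\sum_j\big(\mathbb E[\hat f\mid X,W,\varepsilon_j]-\mathbb E[\hat f\mid X,W]\big).
$$
This is a learner for the data $(x_j,\varepsilon_j)$. Given $(X,W)$, its residual $\varepsilon_j-f^{(1)}(x_j)$ is the first-order Hoeffding part of $y_j-\hat f(x_j)$. So its RSS is at most that of $\hat f$.

The function $f^{(1)}$ consists of the terms of $\hat f$ that involve exactly one noise variable. Those of order at least two also involve an input. Hence, for $K\ge2$,
$$
V_{\ge K}(f^{(1)})\le V_{sl}^{\ge K}+V_{sli}^{\ge K},\qquad U_{\ge K}(f^{(1)})\le V_{sli}^{\ge K}.
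$$
The last sentences of Theorems 2 and 6 follow by applying their first statements to $f^{(1)}$.

### A.1 Proof of Theorem 2

The following lemma is the key step. Its fixed points are needed only in Section A.2.

**Lemma 9 (Extension to more samples).** *Let $Z_1,Z_2,\dots$ be i.i.d. from a law $Q$ under which $y$ and $z(x)$ are square integrable. Let $g=z^\top b(Z_1,\dots,Z_m)$, where $b$ is symmetric and square integrable. Let $1\le K\le m$ and $u\ge2$ be integers, and put $N=m+u-1$. Then there is $h=z^\top b'(Z_1,\dots,Z_N)$ with*
$$
\Big(1-\frac{Ku}{2m}\Big)_+\sqrt{\mathrm{RSS}(h)}\ \le\ \sqrt{\mathrm{RSS}(g)}+\frac u2\sqrt{\frac{V_{\ge K}(g)}{m}} . \tag{3}
$$
*Here $V_{\ge K}(g)$ is computed under $Q$. The two expected residual sums of squares run over $N$ and $m$ samples, respectively. Both may also include the same finite list of fixed data points.*

**Proof of Theorem 2.** Apply Lemma 9 given $W$, with $m=n$ and $Q=P$. By Minkowski's inequality, (3) remains valid after averaging its three quantities over $W$. By (2), $\mathrm{RSS}(h)\ge\sigma^2(N-p)=\sigma^2(u-r)$.

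Choose $t'\ge t$ with $\sqrt{t'}+\sqrt{t'+r}=\sqrt D$, and take $u=D+r$. Since $r=\sqrt D(\sqrt{t'+r}-\sqrt{t'})$, we have $u=2\sqrt D\sqrt{t'+r}\ge2$. Now (3) gives
$$
\Big(1-\frac{Ku}{2n}\Big)\sqrt D\le\sqrt{t'}+\frac u2\sqrt{\frac{V_{\ge K}}{\sigma^2n}} .
$$
Use $\sqrt D-\sqrt{t'}=u/(2\sqrt D)$ and divide by $u/2$. We obtain
$$
\sqrt{\frac{V_{\ge K}}{\sigma^2n}}\ge\frac1{\sqrt D}\Big(1-\frac{KD}n\Big).
$$
This proves the first inequality. The second follows from $(1-a)_+^2\ge1-2a$. ∎

**Proof of Lemma 9.** We may assume $\mathrm{RSS}(g)<\infty$.

*Step 1 (The taper).* Write $(a)_k=a(a-1)\cdots(a-k+1)$. Put $M=m+u/2$ and $\psi_k=(m)_k/(M)_k$ for $0\le k\le m+1$, so that $\psi_{m+1}=0$. For $k\le m$,
$$
\psi_{k+1}=\frac mM\,\frac{(m-1)_k}{(M-1)_k},\qquad \psi_k-\psi_{k+1}=\frac{u}{2M}\,\frac{(m)_k}{(M-1)_k}.
$$
Since $m\le M-1$, the second identity gives $\psi_K\ge1-Ku/(2m)$.

We have $m+(N-1)=2(M-1)$ and $m+N\le2M$. Applying the arithmetic–geometric mean inequality factor by factor gives
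$$
(m)_k(N-1)_k\le(M-1)_k^2,\qquad (m)_k(N)_k\le(M)_k^2,\qquad mN\le M^2 .
$$
Consequently,
$$
N\psi_{k+1}^2\binom{N-1}k\le m\binom{m-1}k,\qquad
N(\psi_k-\psi_{k+1})^2\binom{N-1}k\le\frac{u^2}{4m}\binom mk,\qquad
\psi_k^2\binom Nk\le\binom mk. \tag{4}
$$

*Step 2 (The extension).* By symmetry, the Hoeffding terms of $g$ have the form $g_T=z^\top b_{|T|}(Z_T)$ for symmetric kernels $b_0,\dots,b_m$. This formula defines $g_T$ for every $T\subseteq[N]$ with $|T|\le m$. Set
$$
\chi_k=\min(1,\psi_k/\psi_K),\qquad h=\sum_{T\subseteq[N],\,|T|\le m}\chi_{|T|}\,g_T .
$$

For $j\notin T$ and $|T|\le m-1$, define
$$
r_{j,T}=y_j\mathbf 1\{T=\emptyset\}-g_T(x_j)-g_{T\cup\{j\}}(x_j).
$$
When $j\le m$ and $T\subseteq[m]$, these are the Hoeffding terms of $y_j-g(x_j)$ given $Z_j$. Let $R_k=\mathbb Er_{j,T}^2$ for $|T|=k$. The random points then contribute $m\sum_k\binom{m-1}kR_k$ to $\mathrm{RSS}(g)$.

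Since $\chi_k=1$ for $k\le K$, comparing coefficients gives $y_j-h(x_j)=A_j-B_j$ for $j\le N$, where
$$
A_j=\sum_{T\not\ni j,\ |T|<m}\chi_{|T|+1}\,r_{j,T},\qquad
B_j=\sum_{T\not\ni j,\ K\le|T|\le m}(\chi_{|T|}-\chi_{|T|+1})\,g_T(x_j).
$$

*Step 3 (The residuals).* Given $Z_j$, the terms of each sum are orthogonal. The first inequality in (4) gives
$$
\sum_{j\le N}\mathbb EA_j^2=N\sum_k\chi_{k+1}^2\binom{N-1}kR_k\le\psi_K^{-2}\,m\sum_k\binom{m-1}kR_k .
$$
In $B_j$, the input $x_j$ is independent of each $g_T$, so it acts as a test input. The second inequality in (4) therefore gives
$$
\sum_{j\le N}\mathbb EB_j^2\le\psi_K^{-2}\,\frac{u^2}{4m}\,V_{\ge K}(g).
$$
At a fixed data point $(x^0,y^0)$, orthogonality and the third inequality in (4) give
$$
\mathbb E(y^0-h(x^0))^2\le\psi_K^{-2}\,\mathbb E(y^0-g(x^0))^2.
$$
Append these fixed residuals to the vector $(A_j)$, and append zeros to $(B_j)$. The triangle inequality in $L^2$ now gives (3). ∎

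### A.2 Proof of Theorem 3

We localize the extension by adding samples only where the variance is small.

**Lemma 10 (Localization).** *Assume (1) and let the learner be symmetric. Let $I\subseteq[n]$ have size $m$, and let $G=\sum_{|T\cap I|\ge K}f_T$. Let $\mathcal G$ be either the trivial $\sigma$-field or the one generated by $W$ and $(x_j)_{j\notin I}$. For $a>0$, put*
$$
v(x)=\mathbb E[G(x)^2\mid\mathcal G],\qquad\mathcal A=\{x:v(x)\le a\}.
$$
*Let $\mu,\rho\in(0,1]$. Suppose that $P_x(\mathcal A)\ge\mu$ with probability at least $\rho$, and that $70KD\le\rho\mu m$. Then $a\ge\rho\mu\sigma^2m/(560D)$.*

**Proof of Theorem 3.** Take $I=[n]$, the trivial $\mathcal G$, and $\rho=1$. For every $0<a<\mu\sigma^2n/(560D)$, the lemma gives $P_x\{V_{\ge K}(x)\le a\}<\mu$. Let $a$ increase to this bound. ∎

**Proof of Lemma 10.** Let $J=\{j\in I:x_j\in\mathcal A\}$. Define the events
$$
E_0=\{P_x(\mathcal A)\ge\mu\},\qquad E=E_0\cap\{|J|\ge\mu m/2\}.
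$$
Given $\mathcal G$, the size $|J|$ is binomial, with mean at least $\mu m\ge70$ on $E_0$. Chebyshev's inequality gives $\mathbb P(E)\ge\mathbb P(E_0)/2$.

Condition on the $\sigma$-field $\mathcal F$ generated by $W$, $J$ and $(Z_j)_{j\notin J}$, which contains $\mathcal G$. On $E$, the samples in $J$ are i.i.d. from $Q=P(\cdot\mid x\in\mathcal A)$. Apply Lemma 9 to $\hat f$ as a function of these samples, with the other samples as fixed points. Take $u=\lceil34D/\rho\rceil\le35D/\rho$. Then $K\le|J|$ and $Ku/(2|J|)\le1/2$.

The difference $\hat f-G$ is a sum of terms that each depend on fewer than $K$ samples in $J$. So the conditional variance of order at least $K$ is at most
$$
\tilde V=\int\mathbb E[G(x)^2\mid\mathcal F]\,dQ_x .
$$
Moreover, $\mathbb E[\tilde V\mid\mathcal G]\le a$ on $E_0$. Squaring (3), we get on $E$
$$
\mathrm{RSS}(h\mid\mathcal F)\le8\,\mathrm{RSS}(\hat f\mid\mathcal F)+\frac{4u^2\tilde V}{\mu m}. \tag{5}
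$$

The sets $\mathcal A$ and $J$, and the event $E$, depend only on $W$ and the inputs. Given $W$ and all $n+u-1$ inputs, the labels are therefore independent with their original conditional laws. Thus (2) applies. Integrate (5) over $E$, and use $r\le D$ and $t\le D$:
$$
\sigma^2(u-D)\frac{\mathbb P(E_0)}2\le8\sigma^2D+\frac{4u^2a}{\mu m}\,\mathbb P(E_0).
$$
Divide by $\mathbb P(E_0)\ge\rho$. Since $(u-D)/2-8D/\rho\ge u/4$, we get $a\ge\sigma^2\mu m/(16u)$. The claim follows from $u\le35D/\rho$. ∎

### A.3 Proof of Theorem 6

We show that if $U_{\ge K}$ is small, then the high-order variance is small on a substantial set of test inputs. Lemma 10 limits how small it can be there.

Write $U=U_{\ge K}$ and $\bar R=\mathrm{RSS}/n$. For small $c$, the hypothesis implies
$$
\nu n\ge16,\qquad p\le n+D\le n(1+\nu/8),\qquad 70KD\le\nu^3n/2^{15}. \tag{6}
$$
Split $[n]$ into $I_1,I_2,I$, with $|I_2|=|I|=m=\lfloor\nu n/16\rfloor\ge\nu n/32$. Then $n_1=|I_1|\ge n(1-\nu/8)$.

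Define $G$ and $v$ as in Lemma 10, with $\mathcal G$ generated by $W$ and $(x_j)_{j\notin I}$. Then $v(x)=z(x)^\top Az(x)$ for a $\mathcal G$-measurable matrix $A\succeq0$ with $\mathbb E\operatorname{tr}A<\infty$. Let $\bar\Pi=\mathbb E\Pi_W$. Let $C$ be the matrix of the quadratic form $\langle h,(I-\bar\Pi)h\rangle$ on $\mathcal H_W$ in the basis $z$. Its eigenvalues lie in $[0,1]$, and $\mathbb E\operatorname{tr}C=\nu p$.

*Step 1 (Two bounds on $A$).* Let $G'\in\mathcal H_{W'}$ be computed from the same data with an independent initialization. Then
$$
2U\ge\mathbb E\|G-G'\|^2\ge\mathbb E\|(I-\Pi_{W'})G\|^2=\mathbb E\langle G,(I-\bar\Pi)G\rangle=\mathbb E\operatorname{tr}(AC). \tag{7}
$$
This holds for any index set $I$, including $I=[n]$.

Next, fix $j\notin I$, and condition on $W$ and the samples outside $I$. Then $G(x_j)$ is the part of $\hat f(x_j)-y_j$ of order at least $K$. By symmetry,
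$$
\mathbb Ev(x_j)\le\bar R\qquad(j\notin I). \tag{8}
$$

*Step 2 (Inputs of moderate leverage).* We use a leave-one-out argument as in Mourtada and Rosasco (2022). For $\eta>0$, write $z_j=z(x_j)$ and put
$$
C_0=C+\eta I,\qquad C_1=C_0+\frac1n\sum_{j\in I_1}z_jz_j^\top,\qquad w(x)=\frac1{1+z(x)^\top C_1^{-1}z(x)/n}.
$$
Let $\bar w=\mathbb E\int w\,dP_x$, and let $S=n^{-1}\big(z(x)z(x)^\top+\sum_{j\in I_1}z_jz_j^\top\big)$. The Sherman–Morrison formula gives $1-w(x)=z(x)^\top(S+C_0)^{-1}z(x)/n$. By exchangeability,
$$
(n_1+1)(1-\bar w)=\mathbb E\operatorname{tr}\big[S(S+C_0)^{-1}\big]\le\mathbb E\operatorname{tr}(I+C_0)^{-1}\le p(1-\nu/2).
$$
The first inequality uses $\mathbb E[S\mid W]\preceq I$ and the operator convexity of the inverse. The second uses $1/(1+s)\le1-s/2$ on $[0,1]$. By (6),
$$
\bar w\ge1-\frac{1-3\nu/8}{1-\nu/8}\ge\frac\nu4 .
$$

*Step 3 (From training inputs to test inputs).* Let $L=4n/m\le128/\nu$ and $\Phi_\xi(x)=w(x)[1-\cos(\xi^\top z(x))]$. Define
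$$
\Gamma=\sup_\xi\Big\{\int\Phi_\xi\,dP_x-\frac1m\sum_{j\in I_2}\Phi_\xi(x_j)-L\,\xi^\top C_1\xi\Big\}.
$$

Let $s_j$ be independent random signs. We use the contraction inequality of Meir and Zhang (2003). It states that if $|F_j(\xi)-F_j(\xi')|\le|H_j(\xi)-H_j(\xi')|$ for all $j,\xi,\xi'$, then for any function $F_0$,
$$
\mathbb E\sup_\xi\Big[F_0(\xi)+\sum_js_jF_j(\xi)\Big]\le\mathbb E\sup_\xi\Big[F_0(\xi)+\sum_js_jH_j(\xi)\Big].
$$
Condition on $W$ and the inputs in $I_1$, symmetrize, and apply this inequality. With $\zeta=m^{-1}\sum_{j\in I_2}s_jw(x_j)z_j$, we get
$$
\mathbb E\Gamma\le2\,\mathbb E\sup_\xi\Big[\xi^\top\zeta-\frac L2\xi^\top C_1\xi\Big]=\frac{\mathbb E\,\zeta^\top C_1^{-1}\zeta}L\le\frac{n\bar w}{Lm}=\frac{\bar w}4 .
$$
The last inequality uses $w^2z^\top C_1^{-1}z\le nw$.

Fix any $a>2^{14}(U+\bar R)/\nu^2$. Average the expression that defines $\Gamma$ over $\xi\sim\mathcal N(0,2A/a)$. The average of $\cos(\xi^\top z(x))$ is $e^{-v(x)/a}$, so
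$$
\int w\,(1-e^{-v/a})\,dP_x\le\frac1{ma}\sum_{j\in I_2}v(x_j)+\frac{2L}a\operatorname{tr}(AC_1)+\Gamma .
$$
By (7) and (8), the first two terms on the right have total expectation at most
$$
\frac{4L(U+\bar R)+2L\eta\,\mathbb E\operatorname{tr}A}{a}.
$$
For small $\eta$ this is at most $\nu/32\le\bar w/8$. Hence $\mathbb E\int we^{-v/a}\,dP_x\ge5\bar w/8$.

*Step 4 (Conclusion).* Let $\mathcal A=\{v\le a\}$. Since $we^{-v/a}\le\mathbf 1_{\mathcal A}+w/e$,
$$
\mathbb EP_x(\mathcal A)\ge(5/8-1/e)\,\bar w\ge\nu/16 .
$$
So $P_x(\mathcal A)\ge\nu/32$ with probability at least $\nu/32$. By (6), Lemma 10 applies with $\mu=\rho=\nu/32$. It gives $a\ge\nu^3\sigma^2n/(560\cdot2^{15}D)$. Taking the infimum over the admissible $a$,
$$
U+\bar R\ge2^{-39}\nu^5\sigma^2n/D .
$$
Finally, $\bar R\le\sigma^2D/n\le c^2\nu^6\sigma^2n/D$. The theorem follows with $c=2^{-40}$. ∎

### A.4 Proof of Theorem 8

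We need to know that a low-order function cannot concentrate on certain rare events. The next lemma is an elementary inequality of the type studied by Keevash et al. (2024). Let $\mathcal P_{<K}$ denote the projection onto Hoeffding orders below $K$.

**Lemma 11 (Rare events).** *Let $B$ be an event determined by finitely many independent samples. Suppose that $\mathbb P(B\mid Z_I)\le\alpha$ almost surely whenever $|I|<K$. Then every square-integrable function $h$ of the samples satisfies*
$$
\mathbb E\big(\mathcal P_{<K}(h\mathbf 1_B)\big)^2\le\tfrac12\,3^K\sqrt\alpha\ \mathbb Eh^2 .
$$

**Proof of Theorem 8.** We work given $W$ and average over $W$ at the end.

*Step 1 (A martingale inequality).* Write $y-\hat f(x)=\tilde b^\top\tilde z$, where $\tilde z=(y,z(x))$ and $\tilde b=(1,-b)$. Let $m(Z)=\tilde z^\top\mathbb E[\tilde b\tilde b^\top]\tilde z$ be the mean squared error at $Z$. For part 1 put $\omega=m^{-1/2}$, with $\omega=0$ where $m=0$. For part 2 put $\omega=1$.

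Let $\mathcal B$ be the range of $\mathbb E[\tilde b\tilde b^\top]$, which contains $\tilde b$ almost surely. For $\beta\in\mathcal B$, the function $h_\beta=\omega\,\beta^\top\tilde z$ lies in $L^2(P)$; we write $\|\cdot\|_P$ for this norm. Since $\mathcal B$ has finite dimension, we may discard one null set outside which $\|h_\beta\|_P=0$ implies $h_\beta=0$.

For $S\subseteq[n]$, let $\mathcal K_S=\{\beta\in\mathcal B:\beta^\top\tilde z_i=0\text{ for all }i\in S\}$, and define
$$
\Lambda_S(Z)=\sup\{h_\beta(Z)^2:\ \beta\in\mathcal K_S,\ \|h_\beta\|_P\le1\}.
$$
This function decreases as $S$ grows. It equals the sum of squares of an orthonormal basis of $\{h_\beta:\beta\in\mathcal K_S\}$. By the linear independence assumption,
$$
\int\Lambda_S\,dP\le p+1-|S|. \tag{9}
$$

Let $\beta_j=\mathbb E[\tilde b\mid Z_1,\dots,Z_j]$ and $h_j=h_{\beta_j}$. Interpolation gives $\beta_j\in\mathcal K_{[j]}$. Hence $\beta_{j+1}-\beta_j\in\mathcal K_{[j]}$ and $h_{j+1}(Z_{j+1})=0$, so
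$$
h_j(Z_{j+1})^2\le\Lambda_{[j]}(Z_{j+1})\,\|h_{j+1}-h_j\|_P^2 .
$$
The sample $Z_{j+1}$ is independent of $h_j$ and $\Lambda_{[j]}$, and $(h_j)$ is a martingale. With the convention $0/0=0$, we obtain
$$
\mathbb E\int\frac{h_j^2}{\Lambda_{[j]}}\,dP\le\Delta_j:=\mathbb E\|h_{j+1}\|_P^2-\mathbb E\|h_j\|_P^2 . \tag{10}
$$

All of this holds for any ordering of the samples. Let $j_0=n-\lfloor n/(2K)\rfloor$. The function $h_j$ is the sum of the Hoeffding terms of $h_n$ indexed by subsets of the first $j$ samples. Under a uniformly random ordering, and for $j\ge j_0$, each term of order below $K$ is included with probability at least $1-K(n-j)/n\ge1/2$.

*Step 2 (Part 2).* By (9), (10) and the Cauchy–Schwarz inequality,
$$
\Delta_j\ge\frac{\mathbb E\big(\int|h_j|\,dP\big)^2}{p+1-j}\ge\frac{\kappa\,\mathbb E\|h_j\|_P^2}{p+1-j}.
$$
Since $1+\kappa s\ge(1+s)^\kappa$, iterating from $j_0$ to $n$ gives
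$$
\mathbb E\|h_{j_0}\|_P^2\le\Big(\frac{p+2-n}{p+2-j_0}\Big)^\kappa\mathbb E\|h_n\|_P^2\le\Big(\frac{4KD}n\Big)^\kappa\mathbb E\|h_n\|_P^2 .
$$
Average over orderings and over $W$. The left side becomes at least $(\mathrm{MSE}-V_{\ge K})/2$, and $\mathbb E\|h_n\|_P^2$ becomes $\mathrm{MSE}$. This proves part 2.

*Step 3 (Part 1).* Let $L>0$ and $j_0\le j<n$. The condition $\ell>0$ ensures $j\ge K$. Put $d_j=p+K-j$ and $B_j=\{\Lambda_{[j]}(Z)>Ld_j\}$. By (10),
$$
\mathbb E[h_j(Z)^2\mathbf 1_{B_j^c}]\le Ld_j\Delta_j .
$$

Condition on $Z$ and on fewer than $K$ samples. At least $j-K+1$ of the first $j$ samples remain free. By monotonicity of $\Lambda_S$, the conditional probability of $B_j$ is at most
$$
\alpha_j(Z)=\mathbb P\big(\Lambda_{[j-K+1]}(Z)>Ld_j\mid Z\big).
$$
By (9) and Markov's inequality, $\mathbb E\alpha_j\le1/L$. Also $\mathbb E[h_j(Z)^2\mid Z]\le1$, by the choice of $\omega$. Split $h_j$ according to $B_j$, and apply Lemma 11 given $Z$:
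$$
\mathbb E\big(\mathcal P_{<K}h_j(Z)\big)^2\le2Ld_j\Delta_j+3^KL^{-1/2}.
$$

Divide by $d_j$ and sum over $j$, using $\sum_j\Delta_j\le1$. Then average over orderings and over $W$. With $H=\sum_{j=j_0}^{n-1}1/d_j$, we get
$$
\frac H2\,\mathbb ES_K\le2L+3^KL^{-1/2}H .
$$
Comparison with an integral gives $H\ge\ell$. Taking $L=\ell^{2/3}$ yields $\mathbb ES_K\le(4+2\cdot3^K)\ell^{-1/3}\le4\cdot3^K\ell^{-1/3}$. ∎

**Proof of Lemma 11.** First let $g=\sum_{|T|=k}g_T$ have pure order $k<K$. Write $g^2=\sum_IF_I$, where $F_I=\sum_{T\cap T'=I}g_Tg_{T'}$.

Fix $I$ of size $i$, and condition on $Z_I$. In each product the two factors are independent, and the product has mean zero in each sample of $T\triangle T'$. Products with different sets $T\triangle T'$ are therefore orthogonal. Each such set comes from at most $4^{k-i}$ ordered pairs. Hence
$$
\mathbb E[F_I^2\mid Z_I]\le4^{k-i}\Big(\sum_{T\supseteq I}\mathbb E[g_T^2\mid Z_I]\Big)^2 .
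$$
The conditional Cauchy–Schwarz inequality gives $\mathbb E[F_I\mathbf 1_B]\le\sqrt\alpha\,2^{k-i}\sum_{T\supseteq I}\mathbb Eg_T^2$. Summing over $I$ gives $\mathbb E[g^2\mathbf 1_B]\le3^k\sqrt\alpha\,\mathbb Eg^2$.

For a general $g$ of order below $K$, the triangle and Cauchy–Schwarz inequalities give the same bound with $3^k$ replaced by $\sum_{k<K}3^k\le3^K/2$. The lemma follows by duality. ∎

### A.5 Proof of Proposition 4

Let $F_\gamma$ be the Marchenko–Pastur law. Expected spectral averages of $X^\top X/n$ converge to integrals against $F_\gamma$, both for bounded continuous functions and for polynomials (Bai and Silverstein, 2010).

(1) Put $q=\gamma\int s/(s+\lambda)\,dF_\gamma(s)$, which lies in $(0,\min(1,\gamma))$. The Marchenko–Pastur equation reads $\lambda q=(1-q)(\gamma-q)$. Differentiating it gives
$$
v:=\lim\frac{V_{\ge1}}{\sigma^2}=\gamma\int\frac{s\,dF_\gamma(s)}{(s+\lambda)^2}=-\frac{dq}{d\lambda}=\frac{q^2}{\gamma-q^2}.
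$$
For the hat matrix $H$ we have $(I-H)^2=I-H-H(I-H)$. Hence
$$
\tau:=\lim\frac tn=1-q-\lambda v=\frac{\gamma(1-q)^2}{\gamma-q^2},\qquad \tau+\gamma-1=\frac{(\gamma-q)^2}{\gamma-q^2}.
$$
It follows that
$$
\lim\frac{V_{\ge1}D}{\sigma^2n}=v\big(\sqrt\tau+\sqrt{\tau+\gamma-1}\big)^2=\frac{q^2(1+\sqrt\gamma)^2}{(\sqrt\gamma+q)^2}.
$$
As $(\gamma,\lambda)\to(1,0)$, the equation for $q$ forces $q\to1$, so this tends to one.

(2) Let $Q$ be a polynomial of degree at most $K-2$, with $Q=0$ if $K=1$. Take $\hat\beta=Q(X^\top X/n)X^\top Y/n$. This is a sum of terms that each involve fewer than $K$ samples, so $V_{\ge K}=0$. Also $t/n\to\int R^2dF_1$, where $R(s)=1-sQ(s)$.

The orthonormal polynomials of $F_1$ are $P_k(s)=\mathsf U_{2k}(\sqrt s/2)$, where $\mathsf U_j$ is the Chebyshev polynomial of the second kind. They satisfy $P_k(0)=(-1)^k$. The choice $R=K^{-1}\sum_{k<K}(-1)^kP_k$ has $R(0)=1$ and $\int R^2dF_1=1/K$. Thus $D/n\to4/K$. ∎

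### A.6 Proof of Proposition 7

(1) On linear functions, $\Pi_W$ acts as $W^\top W$, whose mean is $(p/d)I_d$.

(2) Normalize so that $\mathbb E\varphi(g)^2=1$. The features are then orthonormal. By the Hermite expansion, features with unit weight vectors $w,w'$ have inner product $k(s)=\sum_{l\ge1}a_ls^l$. Here $s=w^\top w'$, $a_l\ge0$ and $\sum_la_l=1$. Jensen's inequality gives $k(s)^2\le a_1s^2+s^4$. For independent uniform $w,w'$ we have $\mathbb Es^2=1/d$ and $\mathbb Es^4\le3/d^2$. So $1-\nu=p\,\mathbb Ek(s)^2\le a_1p/d+3/d$.

(3) Let $\delta_j$ be the distance from $\phi_{j+1}$ to $\operatorname{span}(\phi_1,\dots,\phi_j)$. Let $\delta_j'$ be its distance to the sum of this span and $\mathcal H_{W'}$. The $(j+1)$-st Gram–Schmidt unit vector of $\mathcal H_W$ has distance at least $\delta_j'/\delta_j$ from $\mathcal H_{W'}$. Therefore
$$
\nu p\ge\sum_{j=0}^{p-1}\mathbb E(\delta_j'/\delta_j)^2\ge\sum_{j=0}^{p-1}\frac{e_{p+j}}{e_j},
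$$
where the last step is Jensen's inequality. ∎
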